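# Approaching the Cramér–Rao Bound for Polynomial Signals using Sensors with Unknown AR(1) Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** The estimator that attains the Cramér–Rao bound (CRB) for a drifting sensor requires the statistics of the drift. We determine how much accuracy is lost without them. For every record length $N$ and polynomial degree $P<N$, we show that one linear unbiased estimator has covariance at most twice the CRB matrix under every superposition of white noise and stationary AR(1) drifts with nonnegative correlation. For linear unbiased estimators, the factor two is the best possible uniformly in $N$ and $P$. We then consider networks whose sensors have different, unknown, stationary Gaussian errors, with spectra that decrease no faster than that of a random walk. For $N\ge P+21$ and at least two sensors, the minimax loss for the non-constant coefficients is of order $\min\{\kappa,(P+1)^2\}$ when no sensor supplies more than a fraction $1-1/\kappa$ of the information at any frequency, where $\kappa\ge2$. The constants in the network result are large, but they do not depend on the number of sensors, the record length or the degree.

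## I. Introduction

### A. Inference with unknown drift

The bias of a sensor changes slowly with time, and this drift limits the accuracy of any estimate based on its readings. Kar, Varshney and Palaniswami [1] quantified the limit for polynomial signals in white noise plus first-order autoregressive (AR(1)) drift. Their analysis takes the noise and drift parameters of every sensor as known. They point out that these parameters must be identified beforehand, and identified again whenever they change.

Identification is hardest when drift matters most. A slow drift completes few fluctuations within a record, and the polynomial fit absorbs those fluctuations. Large-sample arguments at fixed parameter values therefore do not show whether the CRB describes an uncharacterized network. *Our goal is to find, for finite records and uniformly over the drift parameters, how closely the CRB can be approached when those parameters are unknown.*

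### B. Models of noise, drift and signal

A stationary AR(1) drift with parameter $\rho\in[0,1)$ and unit innovation variance has covariance and spectrum
$$R(\rho)_{ij}=\frac{\rho^{|i-j|}}{1-\rho^2},\qquad s_\rho(\omega)=\frac1{(1-\rho)^2+\rho\lambda(\omega)},\qquad \lambda(\omega)=4\sin^2\frac\omega2 .$$
We use three nested classes of errors.

*1) AR(1)+white noise:* $\Sigma=\sigma^2(I+\gamma R(\rho))$. This is the uncalibrated sensor of [1].

*2) AR(1) mixtures:* $\Sigma=\int_{[0,1)}R(\rho)\,d\mu(\rho)$, for any nonzero positive measure $\mu$ that makes the integral finite. White noise is the component $R(0)=I$.

*3) Drift spectra:* $\Sigma(S)_{ij}=\frac1\pi\int_0^\pi S(\omega)\cos((i-j)\omega)\,d\omega$, where $S$ is positive, integrable and nonincreasing, and $\lambda S$ is nondecreasing.

The signal is $x_n=\sum_{p=0}^P\beta_pn^p$ for $1\le n\le N$. We write $x=X\beta$, with $X$ the Vandermonde matrix.

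### C. Related work

Ordinary least squares needs no drift parameters. It is asymptotically efficient for a fixed degree and a fixed continuous positive spectrum [2]. Its finite-sample efficiency is known for low degrees [3], and for the slope of a line it exceeds $0.75$ for all $\rho\in[0,1)$ [4]. It has no such guarantee uniformly in the degree, because the $L^2$ projection onto polynomials is not uniformly stable in $H^1$ [5]. Estimation of a linear trend with unknown $\rho$ near one is studied in [6].

Our single-sensor argument is related to interpolation theory. Degree-independent interpolation estimates for polynomials on an interval appear, with unspecified constants, in [7]. The hypothesis of our Lemma 1 is a quadratic version of the $K$-closedness condition studied in [8], and the lemma is a matrix analogue of the theorem of [9].

Weighting sources by estimated variances goes back to [10], and estimating those variances from differences between instruments goes back to [11]. For independent spherical Gaussian vectors with a common mean, the known-variance error with the best source omitted is attainable in dimension $\Omega(\log M)$, where $M$ is the number of sources [12]. It is attainable up to logarithms in dimension two [13]; see also [14]. These works do not treat temporal correlation or a signal model.

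*Our main contributions are the sharp factor two for a single sensor (Theorem 1) and the exact order of the loss for a heterogeneous network (Theorems 2 and 3).* Section II states the assumptions. Section III treats one sensor, Section IV treats networks, and Section V gives the lower bound. The longer proofs are in the appendices.

## II. Problem Formulation

Sensor $m$ reports
$$z_m=X\beta+\epsilon_0+\epsilon_m\in\mathbb R^N,\qquad m=1,\dots,M .$$
We make the following assumptions.

*1) Known degree:* $P<N$ is known, and the sink receives unquantized, synchronized readings.

*2) Stationary errors:* $\epsilon_0,\dots,\epsilon_M$ are independent, centered and Gaussian, with drift spectra $S_0,\dots,S_M$. The term $\epsilon_0$ is a drift shared by all sensors, and we allow $S_0=0$.

*3) Unknown statistics:* The estimator knows none of the spectra.

### A. Notation

A *contrast* is a vector whose entries sum to zero. The linear functions of $\beta_1,\dots,\beta_P$ are exactly the quantities $f'x$ with $f$ a contrast. We put $\mathcal T=\ker X'$, which consists of contrasts. The path Laplacian $\Lambda$ is defined by $y'\Lambda y=\sum_n(y_{n+1}-y_n)^2$. For $N\ge2$,
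$$y'R(\rho)^{-1}y=(1-\rho)^2\|y\|^2+\rho\,y'\Lambda y+\rho(1-\rho)(y_1^2+y_N^2).\tag{1}$$
The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

### B. The Cramér–Rao bound

When the spectra are known, the CRB is $V(\Sigma_*)$, where
$$V(\Sigma)=(X'\Sigma^{-1}X)^{-1},\qquad \Sigma_*=\Sigma(S_0)+\Big(\sum_{m=1}^M\Sigma(S_m)^{-1}\Big)^{-1}.$$
Indeed, the precision-weighted average of the $z_m$ is sufficient and has covariance $\Sigma_*$. We use the bound in its Gauss–Markov form,
$$f'XV(\Sigma)X'f=\min_{t\in\mathcal T}\,(f+t)'\Sigma(f+t).\tag{2}$$

## III. Main Result: Single Sensor Case

We first find an estimator that is good for two extreme errors, white noise and a random walk. We then show that it is good for every AR(1) mixture.

### A. One estimator for two covariances

For a quadratic form $q$ and a subspace $\mathcal T$, write $\bar q(f)=\min_{t\in\mathcal T}q(f+t)$.

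**Lemma 1.** *Let $q_0,q_1$ be positive definite forms on a finite-dimensional space containing $\mathcal T$. Suppose that*
$$\overline{a_0q_0+a_1q_1}\le \Gamma\,(a_0\bar q_0+a_1\bar q_1)\quad\text{for all }a_0,a_1\ge0 .$$
*Then there is a linear map $E$ such that $Ef-f\in\mathcal T$ and $q_i(Ef)\le\Gamma\bar q_i(f)$ for all $f$ and $i=0,1$.*

*Proof.* See Appendix A. ∎

### B. White noise and a random walk

Because of the boundary term in (1), we work on a longer time axis $\{1-J,\dots,N+J\}$. Vectors on the observation window $\{1,\dots,N\}$, including those of $\mathcal T$, are extended by zero. For contrasts on the longer axis, let
$$q_0(f)=\sum_nf_n^2,\qquad q_1(f)=f'\Lambda^{-1}f=\sum_nF_n^2,\qquad F_n=\sum_{i\le n}f_i .$$
These are the variances of the contrast under white noise and under a random walk.

**Proposition 1.** *For $1\le P\le N-2$, $J\ge0$ and $a_0,a_1\ge0$,*
$$\overline{a_0q_0+a_1q_1}\le2\,(a_0\bar q_0+a_1\bar q_1).$$

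*Proof.* See Appendix B. ∎

### C. The universal estimator

**Theorem 1.**

*(a) For every $0\le P<N$ there is a matrix $L$, depending only on $N$ and $P$, such that $LX=I$ and*
$$L\Sigma L'\preceq2\,V(\Sigma)\quad\text{for every AR(1) mixture }\Sigma .$$

*(b) For every $\Gamma<2$ there are $P$ and $N$ for which no $L$ with $LX=I$ satisfies $L\Sigma L'\preceq\Gamma V(\Sigma)$ for all AR(1)+white covariances.*

*Proof.* Part (b) is proved in Appendix B. For (a), it suffices to find a projection $\Pi$ onto the range of $X$ with
$$\Pi R(\rho)\Pi'\preceq2R(\rho),\qquad0\le\rho<1.\tag{3}$$
By integration, (3) extends to every mixture $\Sigma$. Since $\Pi'f=\Pi'(f+t)$ for $t\in\mathcal T$, equation (2) then gives $\Pi\Sigma\Pi'\preceq2XV(\Sigma)X'$. We define $L$ by $\Pi=XL$.

For $P=N-1$, take $\Pi=I$. For $P=0$, take the sample mean. Its variance under $R(\rho)$ is at most $\min\{N^{-1}(1-\rho)^{-2},(1-\rho^2)^{-1}\}$. By (1), the Fisher information is $N(1-\rho)^2+2\rho(1-\rho)$. The product of the two is at most $1+2\rho/(1+\rho)\le2$, which gives (3).

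In the remaining cases, Lemma 1 and Proposition 1 provide a map $E$ on the contrasts of the longer axis. It satisfies $Ef-f\in\mathcal T$ and $E\mathcal T=0$. For a positive definite $G$,
$$E'GE\preceq2G\iff\|G^{1/2}EG^{-1/2}\|^2\le2\iff EG^{-1}E'\preceq2G^{-1}.$$
These inequalities hold for $G=I$ and for $G=\Lambda^{-1}$. The last one is linear in $G^{-1}$, so they also hold for
$$G_\rho=\big((1-\rho)^2I+\rho\Lambda\big)^{-1}.$$
Extend $E$ by letting it fix constant vectors. Constants are eigenvectors of $G_\rho$, so $E'G_\rho E\preceq2G_\rho$ on the whole space.

Because $Ef-f\in\mathcal T$, the map $E$ preserves the vectors supported on the window. Its restriction to them has norm at most $\sqrt2$, so it converges along a subsequence as $J\to\infty$. For each $\rho<1$, the window block of $G_\rho$ converges to $R(\rho)$, as one sees by expanding $G_\rho$ in powers of $2I-\Lambda$. The transpose of the limiting map is the required $\Pi$. ∎

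*Remark 1.1: A loss of at most 3 dB.* The bound is a matrix inequality. It covers all coefficients, fitted values and extrapolated values at once. It needs no large-sample approximation and uses only second moments.

*Remark 1.2: Computation.* Condition (3) is equivalent to
$$\begin{bmatrix}2R(\rho)^{-1}&\Pi'R(\rho)^{-1}\\R(\rho)^{-1}\Pi&R(\rho)^{-1}\end{bmatrix}\succeq0,\qquad 0\le\rho<1 .$$
This is affine in $\Pi$ and quadratic in $\rho$. The estimator can therefore be found by convex programming before any data are collected.

*Remark 1.3: The case $\rho=1$.* For a contrast $f$, we have $f'R(\rho)f\to q_1(f)$ as $\rho\to1$. Hence the same $L$ has the factor-two guarantee for $\beta_1,\dots,\beta_P$ when a random walk is added to the mixture. This holds for any time since the random walk was last reset.

*Remark 1.4: Calibration.* The constant term cannot be included in Remark 1.3. Let $P=0$, and let the random walk be zero at time $0$, so that its CRB is $1$. A linear unbiased estimator with loss at most $\Gamma$ under white noise has squared weights summing to at most $\Gamma/N$. Its first $n$ weights then sum to at most $1/2$ for $n\le N/(4\Gamma)$, so its random-walk variance is at least $N/(16\Gamma)$. A loss of at most $\Gamma$ under both errors thus forces $\Gamma\ge\sqrt N/4$.

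*Remark 1.5: Identical sensors.* Suppose that $S_1=\dots=S_M$ and that all errors, including the shared one, are AR(1) mixtures. Applying $L$ to the average of the $z_m$ gives covariance at most $2V(\Sigma_*)$.

## IV. Multiple Sensors

When the sensors differ, their weights must be learned from the data, and the best weights depend on frequency. We fuse the records frequency by frequency and then apply $\Pi$.

### A. Approximate diagonalization

Let $\omega_k=\pi k/N$, and let $\psi_k(n)\propto\cos(\omega_k(n-\frac12))$, $0\le k<N$, be the orthonormal cosine basis [15]. It satisfies $\Lambda\psi_k=\lambda(\omega_k)\psi_k$. Define
$$D(S)=S(\omega_1)\psi_0\psi_0'+\sum_{k\ge1}S(\omega_k)\psi_k\psi_k',\qquad\chi(S)=\frac{S(0+)}{S(\omega_1)} .$$
Every drift spectrum satisfies
$$S(\omega_j)\le S(\omega_k)\le(j/k)^2S(\omega_j),\qquad1\le k\le j<N.\tag{4}$$

**Lemma 2.** *For $N\ge2$ and every drift spectrum $S$:*

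*(i) $\Sigma(S)\succeq D(S)/12$;*

*(ii) $f'\Sigma(S)f\le4f'D(S)f$ for contrasts $f$, and $\Sigma(S)\preceq8\chi(S)D(S)$;*

*(iii) $\Pi D(S)\Pi'\preceq CD(S)$.*

*Proof.* See Appendix C. ∎

### B. Learning the noise levels

The next lemma estimates the noise level of every sensor except the best one, using only differences between sensors.

**Lemma 3.** *Let $M\ge2$, and let $y_1,\dots,y_M$ be independent nondegenerate Gaussian vectors with a common mean and covariances $B_m$. Put $v_m=\operatorname{tr}B_m$, assume $\|B_m\|\le v_m/100$, and let $m_*$ minimize $v_m$. Define*
$$\pi_j=\prod_{l\ne j}\|y_l-y_j\|^{-4},\qquad\hat v_m=\left(\frac{\sum_{j\ne m}\pi_j\|y_m-y_j\|^4}{\sum_{j\ne m}\pi_j}\right)^{1/2}.\tag{5}$$
*Then $\mathbb E(v_m/\hat v_m)^4\le C$ for all $m$, and $\mathbb E\hat v_m^2\le Cv_m^2$ for $m\ne m_*$.*

**Lemma 4.** *Let $v_m>0$. Let $t_m=v_m$ except at one index $m_*$, where $t_{m_*}\ge v_{m_*}$. Suppose that positive, arbitrarily dependent variables $\hat v_m$ satisfy $\mathbb E(v_m/\hat v_m)^4\le C_0$ and $\mathbb E\hat v_m^2\le C_0t_m^2$. Then the weights $w_m=\hat v_m^{-1}/\sum_l\hat v_l^{-1}$ satisfy*
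$$\mathbb E\sum_mw_m^2v_m\le(1+2C_0)\Big(\sum_mt_m^{-1}\Big)^{-1}.$$

*Proofs.* See Appendix D. ∎

### C. The network estimator

Let $N\ge P+21$ and $K=19200$. For each $1\le k<N$, we compute weights from cosine coefficients whose indices have parity *opposite* to that of $k$.

*1) Residual statistic.* Choose an interval $[j_0,j_1]\subset[1,N-1]$ of $P+20$ integers that contains $k$. In the span of its opposite-parity vectors $\psi_j$, choose a nine-dimensional subspace $\mathcal U\subset\mathcal T$. This is possible because the span has dimension at least $\lfloor P/2\rfloor+10$, and by symmetry membership in $\mathcal T$ imposes at most $\lceil P/2\rceil$ conditions. Set
$$\hat v^{\rm res}_m=(j_1/k)^2\,\|\mathrm{proj}_{\mathcal U}\,z_m\|^2 .$$

*2) Difference statistic.* If $M\ge2$ and $N>4K$, choose an interval of $2K$ integers in $[2K,N-1]$. Take it to contain $k$ when $k\ge2K$, and to start at $2K$ otherwise. Let $y_m$ collect its $K$ opposite-parity coefficients $\psi_j'z_m$, and define $\hat v_m^{\rm dif}$ by (5). If $M=1$ or $N\le4K$, put $\hat v^{\rm dif}_m=\infty$.

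*3) Fusion.* Choose weights $w_{m,k}\propto1/\min\{\hat v_m^{\rm res},\hat v_m^{\rm dif}\}$ that sum to one over $m$, and put $w_{m,0}=w_{m,2}$. The estimator is
$$\hat\beta=L\bar z,\qquad\bar z=\sum_{k=0}^{N-1}\psi_k\sum_{m=1}^Mw_{m,k}\,\psi_k'z_m.\tag{6}$$

Its accuracy depends on the largest share of information held by one sensor. Define $\kappa\in(1,\infty]$ by
$$1-\frac1\kappa=\max_{1\le k<N}\ \max_{1\le m\le M}\frac{S_m(\omega_k)^{-1}}{\sum_{l=1}^MS_l(\omega_k)^{-1}} .$$

**Theorem 2.** *Under the assumptions of Section II, let $N\ge P+21$ and $\Gamma=\min\{\kappa,(P+1)^2\}$. The estimator (6) is unbiased, and*
$$\operatorname{Cov}(\hat\beta_1,\dots,\hat\beta_P)\preceq C\,\Gamma\,[V(\Sigma_*)]_{1:P,\,1:P}.$$
*If $\chi(S_m)\le\chi$ for all nonzero spectra $S_0,\dots,S_M$, then also $\operatorname{Cov}(\hat\beta)\preceq C\chi\Gamma\,V(\Sigma_*)$.*

*Proof.* See Appendix E. ∎

*Remark 2.1: Balanced networks.* If no sensor holds more than half of the information at any frequency, then $\kappa\le2$. The loss is then bounded independently of the degree, however widely the noise levels vary.

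*Remark 2.2: The constant term.* For AR(1)+white noise, $\chi(S)\le1+\pi^2/(N(1-\rho))^2$. Hence $\beta_0$ is covered with an absolute constant once $N(1-\rho)\ge1$ for every drift.

*Remark 2.3: Size of the constant.* The constant $C$ produced by the proof is very large. Theorem 2 identifies the order of the loss and is not a numerical design rule.

## V. Lower Bound for Networks

If one sensor is much better than the others at low frequencies, the data may not reveal which one it is. This accounts for the factor $\Gamma$ in Theorem 2. Let $p_1$ be the unit contrast proportional to $n-(N+1)/2$, so that $p_1'x$ measures the overall slope of the signal.

**Theorem 3.** *Let $M\ge2$, $1\le P<N$ and $\kappa_0\ge2$. Every estimator $\hat\theta$ of $p_1'x$, biased or not, satisfies*
$$\sup\frac{\mathbb E(\hat\theta-p_1'x)^2}{p_1'XV(\Sigma_*)X'p_1}\ge c\min\{\kappa_0,(P+1)^2\}.$$
*The supremum is over $\beta$ and over drift spectra with $S_0=0$ and $\kappa\le\kappa_0$. If the errors are restricted to AR(1)+white noise, the supremum is at least $c\min\{\kappa_0,P\}$.*

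*Proof.* See Appendix F. ∎

*Remark 3.1: Sharpness.* Theorems 2 and 3 match for the class of drift spectra. Within the AR(1)+white model, they match when $\kappa_0\le P$.

## VI. Conclusion

For a sensor with stationary AR(1) drift, ignorance of the drift parameters costs at most a factor two in covariance. No smaller factor holds for linear unbiased estimators at all degrees and record lengths. In a heterogeneous Gaussian network with $N\ge P+21$, the loss for the non-constant coefficients stays bounded unless both the degree and the dominance of one sensor grow.

Three questions remain open. The first is the loss of nonlinear estimators for recently calibrated sensors. The second is the exact dependence on $P$ for networks within the AR(1)+white model. The third is whether the constant in Theorem 2 can be made small.

## Appendix A: Proof of Lemma 1

A *section* is a linear map $Z$ that assigns to each coset of $\mathcal T$ one of its elements. Identify quadratic forms on the quotient space with symmetric matrices. Let $\mathcal A$ be the set of pairs $(B_0,B_1)$ such that $q_i\circ Z\preceq B_i$, $i=0,1$, for some section $Z$.

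The set $\mathcal A$ is convex, because sections form an affine space and the $q_i$ are convex. It is closed, because a bound on $q_0\circ Z$ bounds $Z$. It is also stable under adding positive semidefinite matrices.

Suppose that $(\Gamma\bar q_0,\Gamma\bar q_1)\notin\mathcal A$. Separation gives $W_0,W_1\succeq0$ such that
$$\Gamma\sum_i\operatorname{tr}(W_i\bar q_i)<\sum_i\operatorname{tr}\big(W_i\,(q_i\circ Z)\big)\quad\text{for every section }Z.$$
Two positive semidefinite matrices can be diagonalized by one congruence. Hence $W_i=\sum_ja_{ij}u_ju_j'$ for a basis $(u_j)$ and numbers $a_{ij}\ge0$. Choose $Zu_j$ to minimize $a_{0j}q_0+a_{1j}q_1$ on the coset $u_j$. The right side becomes $\sum_j\overline{a_{0j}q_0+a_{1j}q_1}(u_j)$, which by hypothesis is at most the left side. This is a contradiction.

Thus some section $Z$ satisfies both bounds, and we take $Ef=Z(f+\mathcal T)$. ∎

## Appendix B: The Factor Two

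### 1) Polynomial coordinates

Let $p_0,\dots,p_{N-1}$ be the orthonormal discrete Chebyshev polynomials on the window, with positive leading coefficients. The ratio of the leading coefficient of $p_{k-1}$ to that of $p_k$ is $kb_k$, where [16]
$$b_k^2=\frac{N^2-k^2}{4(4k^2-1)} .$$
Define $(Af)_n=\frac12\sum_{i=1}^N\operatorname{sgn}(n-i)f_i$ on the window. This operator is skew-symmetric. It raises the degree of a polynomial by one and divides the leading coefficient by the new degree. Therefore
$$Ap_k=b_{k+1}p_{k+1}-b_kp_{k-1},$$
where terms with out-of-range indices are omitted.

Let $f$ be a contrast on the longer axis. Put $\phi_k=p_k'f$, $g_n=(F_{n-1}+F_n)/2$ and $a=(F_0+F_N)/2$. On the window, $g_n=(Af)_n+a$. For $h\ge\frac12$, let $Q_h=(h^2-\frac14)q_0+q_1$. Then
$$Q_h(f)=\sum_n(h^2f_n^2+g_n^2)=O_h+h^2\sum_{k=0}^{N-1}\phi_k^2+\sum_{j=0}^{N-1}\xi_j^2 .$$
Here $O_h$ is the part of the first sum outside the window, and
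$$\xi_0=\sqrt N\,a-b_1\phi_1,\qquad\xi_j=b_j\phi_{j-1}-b_{j+1}\phi_{j+1}\quad(j\ge1).$$
We have $h^2f_n^2+g_n^2\ge h|F_n^2-F_{n-1}^2|$, and $F$ vanishes at both ends of the axis. Since $F_N-F_0=\sqrt N\phi_0$, it follows that
$$O_h\ge h(F_0^2+F_N^2)=2ha^2+\tfrac12hN\phi_0^2.\tag{7}$$

### 2) Two continued fractions

Adding an element of $\mathcal T$ changes only the $\phi_k$ with $k>P$. It does not affect
$$H_h=O_h+h^2\sum_{k\le P}\phi_k^2+\sum_{j<P}\xi_j^2 .$$
The even and odd coefficients form two separate chains. We eliminate their variables one at a time, using
$$\min_y\big[(\alpha x-\alpha'y)^2+\mu y^2\big]=\frac{\alpha^2x^2}{1+\alpha'^2/\mu}.$$
Define
$$r_{N-1}=0,\quad r_k=\frac{b_{k+1}^2}{h+r_{k+1}};\qquad\ell_0=h+\frac N2,\quad\ell_k=h+\frac{b_k^2}{\ell_{k-1}} .$$
Eliminating $\phi_{N-1},\dots,\phi_{P+1}$ in this order gives
$$\bar Q_h(f)=H_h+h\,(r_{P-1}\phi_{P-1}^2+r_P\phi_P^2).\tag{8}$$
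Using (7) and eliminating $a,\phi_0,\dots,\phi_{P-2}$ gives
$$H_h\ge h\,(\ell_{P-1}\phi_{P-1}^2+\ell_P\phi_P^2).\tag{9}$$
For example, the initial coefficient of $\phi_0^2$ is $h^2+hN/2=h\ell_0$. Once $a$ is eliminated, that of $\phi_1^2$ is $h^2+b_1^2/(1+N/(2h))=h\ell_1$.

### 3) Comparison of the fractions

Put $\eta=2h\ge1$, $U_k=(4k+2)\ell_k$ and $W_k=(4k+2)r_k$. Then $U_0=N+\eta$, $W_{N-1}=0$, and
$$U_k=\eta(2k+1)+\frac{N^2-k^2}{U_{k-1}},\qquad W_k=\frac{N^2-(k+1)^2}{\eta(2k+3)+W_{k+1}} .$$
We show that $W_k\le N\le U_k$.

First, $N\le U_k\le N+\eta(2k+1)$ by induction. The upper bound follows from $U_{k-1}\ge N$. For the lower bound, $k\le\eta(2k-1)$ gives
$$U_k\ge\eta(2k+1)+\frac{N^2-\eta^2(2k-1)^2}{N+\eta(2k-1)}=N+2\eta .$$

Next we prove by downward induction that
$$W_k\ge N-\eta(k+2).\tag{10}$$
Observe that (10) at index $k+1$ implies
$$W_k\le\frac{N^2-(k+1)^2}{N+\eta k}\le N.\tag{11}$$
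Inequality (10) is trivial when its right side is nonpositive, which includes $k\ge N-2$. Otherwise, put $j=k+1$ and $\alpha=N^2-j^2$. The induction hypothesis and (11) give $W_j\le\alpha/(N+\eta j)$. Also $\alpha\ge(N-\eta(j+1))(N+\eta j)$. Therefore
$$\frac1{W_k}\le\frac{\eta(2j+1)}{(N-\eta(j+1))(N+\eta j)}+\frac1{N+\eta j}=\frac1{N-\eta(j+1)},$$
which is (10).

Thus $r_k\le\ell_k$. From (8) and (9),
$$\bar Q_h\le2H_h=2\big[(h^2-\tfrac14)\bar q_0+H_{1/2}\big]\le2\big[(h^2-\tfrac14)\bar q_0+\bar q_1\big].$$
By scaling, this proves Proposition 1 when $a_1>0$. The case $a_1=0$ is trivial. ∎

### 4) Proof of Theorem 1(b)

Suppose that $L$ achieves the factor $\Gamma$, and put $E=(XL)'$. Let $f$ be a contrast on the window. We apply (2) in two limits: $\gamma\to0$, and $\gamma\to\infty$ followed by $\rho\to1$. These give $q_i(Ef)\le\Gamma\bar q_i(f)$ for $i=0,1$. Since $Ef-f\in\mathcal T$,
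$$\bar Q_h(f)\le\Gamma\big[(h^2-\tfrac14)\bar q_0(f)+\bar q_1(f)\big].\tag{12}$$

For such $f$ we have $a=O_h=0$. Take $P$ odd. Choose $f$ with only odd coefficients so as to minimize $H_h$ subject to $\phi_P=1$. The minimum is $hU_P^\circ/(4P+2)$, where $U^\circ$ follows the recursion for $U$ with $U_0^\circ=\eta$. Apply (8) at $h$ and at $\frac12$, and use (10) and (11). Then (12) gives
$$\Gamma\ge\frac{U_P^\circ+N-\eta(P+2)}{U_P^\circ+N/\eta}.$$
Set $\eta=\varepsilon N$ with $\varepsilon=P^{-3/2}$, and let $N\to\infty$. Then $U_k^\circ/N\to u_k$, where $u_0=\varepsilon$ and $u_k=\varepsilon(2k+1)+1/u_{k-1}$. The lower bound on $\Gamma$ tends to
$$1+\frac{1-\varepsilon(P+2)}{u_P}.\tag{13}$$

With $\delta=\varepsilon(2k-1)$, two steps of the recursion give $u_k=\delta+2\varepsilon+u_{k-2}/(1+\delta u_{k-2})$. The last term is concave in $u_{k-2}$. Bounding it by its tangent at $1$ yields
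$$(u_k-1)_+\le2\varepsilon+\delta^2+(1+\delta)^{-2}(u_{k-2}-1)_+ .$$
For $P/2\le k\le P$, the number $\delta$ is of order $P^{-1/2}$, and $u_k\le\delta+2\varepsilon+1/\delta=O(\sqrt P)$. Iterating over the odd $k$ in this range gives $u_P\le1+O(P^{-1/2})$. So (13) is at least $2-O(P^{-1/2})$. ∎

## Appendix C: Proof of Lemma 2

First take $S=s_\rho$, and put $G=(1-\rho)^2I+\rho\Lambda$. By (1), $R(\rho)\preceq G^{-1}$, and $G^{-1}$ agrees with $D(s_\rho)$ on contrasts.

For a lower bound, let $y$ be a contrast. It has both a nonnegative and a nonpositive entry, so the total variation of the sequence $y_n|y_n|$ is at least $y_1^2+y_N^2$. By Cauchy–Schwarz, that variation is at most $2\|y\|(y'\Lambda y)^{1/2}$. Hence $\rho(1-\rho)(y_1^2+y_N^2)\le y'Gy$. For $u=\alpha\mathbf 1+y$, equation (1) now gives
$$u'R(\rho)^{-1}u\le\alpha^2\big[N(1-\rho)^2+4\rho(1-\rho)\big]+3y'Gy\le3u'D(s_\rho)^{-1}u .$$
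The last step uses $4\rho(1-\rho)\le N[(1-\rho)^2+\rho\lambda(\omega_1)]$, which follows from $\lambda(\omega_1)\ge4/N^2$. By integration, every mixture satisfies $\Sigma\succeq D/3$, and $\Sigma\preceq D$ on contrasts.

Now let $S$ be a drift spectrum. View it as a function of $\lambda$, extended as a constant for $\lambda>4$. Then $\lambda S$ is quasi-concave, so its least concave majorant lies between $\lambda S$ and $2\lambda S$ [17, Ch. 2, Prop. 5.10]. Write this majorant as $\alpha_0+\alpha_1\lambda+\int\min(\lambda,t)\,d\nu(t)$, with $\alpha_0,\alpha_1\ge0$ and $\nu$ a positive measure. Integrability of $S$ forces $\alpha_0=0$. The spectrum
$$\tilde S=\alpha_1+\int\frac t{\lambda+t}\,d\nu(t)$$
is an AR(1) mixture, by the substitution $t=(1-\rho)^2/\rho$. It satisfies $S/2\le\tilde S\le2S$.

This proves (i) and the first part of (ii). The second part follows by splitting a vector into a constant and a contrast, because $\psi_0'\Sigma(S)\psi_0\le S(0+)$.

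Comparison with $\tilde S$ and (3) also give $\Pi\Sigma(S)\Pi'\preceq8\Sigma(S)$. Apply this to the drift spectrum $\min\{S,S(\omega_1)\}$, which has the same matrix $D$ and has $\chi=1$. Parts (i) and (ii) then give (iii). ∎

## Appendix D: Proofs of Lemmas 3 and 4

### 1) Two Gaussian estimates

Let $\xi\sim\mathcal N(0,B)$, with $\operatorname{tr}B=1$ and $\|B\|\le1/r$, where $r=100$. Fix a vector $w$, and put $\delta=\|w\|$ and $q=\|\xi-w\|^2$. We claim that
$$M_k:=\mathbb Eq^{-k}\le\big(1+\delta^2-2(k+1)/r\big)^{-k},\qquad1\le k\le4,\tag{14}$$
and that
$$\mathbb E\frac{\|\xi-u\|^4}{\|\xi-w\|^4}\le1-0.3\,\frac{\delta^2}{1+\delta^2}\qquad\text{whenever }\|u\|\le\delta/2.\tag{15}$$

Put $s=t/(1+2t/r)$. Diagonalizing $B$ and using concavity of the logarithm gives
$$\mathbb Ee^{-tq}\le(1+2t/r)^{-r/2}e^{-s\delta^2}\le(1+2t/r)^{-k-1}e^{-s(1+\delta^2-2(k+1)/r)}.$$
The second step uses $\log(1+y)\ge y/(1+y)$. Multiply by $t^{k-1}/(k-1)!$ and integrate over $t>0$. Since $t^{k-1}(1+2t/r)^{-k-1}dt=s^{k-1}ds$, this proves (14).

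For (15), put $g=w-u$ and $\Delta=\delta^2-\|u\|^2$. Then
$$\|\xi-u\|^2=q-\Delta+2\xi'g,\qquad\|g\|\le\tfrac32\delta,\qquad\tfrac34\delta^2\le\Delta\le\delta^2 .$$
Under the law tilted by $e^{-tq}$, the vector $\xi$ is Gaussian with covariance at most $B$. Its mean is $2tB(I+2tB)^{-1}w$, which has norm at most $2t\delta/r$. The same integral representation therefore gives
$$\Big|\mathbb E\frac{\xi'g}q\Big|\le\frac{3\delta^2M_2}r,\qquad\Big|\mathbb E\frac{\xi'g}{q^2}\Big|\le\frac{6\delta^2M_3}r,\qquad\mathbb E\frac{(\xi'g)^2}{q^2}\le\frac{9\delta^2M_2}{4r}+\frac{54\delta^4M_4}{r^2}.$$
Expanding the square shows that the left side of (15) is at most
$$1-2\Delta M_1+\Delta^2M_2+\frac{21\delta^2M_2}r+\frac{24\delta^4M_3}r+\frac{216\delta^4M_4}{r^2}.$$
Jensen's inequality gives $M_1\ge1/(1+\delta^2)$. By (14), the numbers $(1+\delta^2)^kM_k$ are at most $1.14$, $1.29$ and $1.53$ for $k=2,3,4$.

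Put $\varsigma=\delta^2/(1+\delta^2)$. The first three terms total at most $1-0.645\varsigma$. Since $\varsigma(1-\varsigma)\le\frac14$, the last three total at most $0.33\varsigma$. This proves (15).

### 2) Proof of Lemma 3

We may take the common mean to be zero and order the indices so that $v_1\le\dots\le v_M$ and $m_*=1$.

The weights $\pi_j\|y_m-y_j\|^4$, $j\ne m$, do not involve $y_m$. The quantity $\hat v_m^{-2}$ is the average of $\|y_m-y_j\|^{-4}$ with these weights. Condition on the other vectors, and apply Jensen's inequality and (14). This gives $\mathbb E\hat v_m^{-4}\le(0.9v_m)^{-4}$.

Now let $m\ge2$. In $\hat v_m^2$, the indices with $\|y_j\|\le2\|y_1\|$ contribute at most $(\|y_m\|+2\|y_1\|)^4$. Its mean is at most $Cv_m^2$. Any other index $j\neq m$ contributes at most
$$\frac{\pi_j}{\pi_1}\|y_m-y_j\|^4=\|y_m-y_1\|^4\prod_{l\ne1,j,m}\frac{\|y_l-y_1\|^4}{\|y_l-y_j\|^4}.$$
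Given $y_1,y_j,y_m$, the factors are independent, and by (15) each has mean at most one. At least $(j-3)_+$ of them have $l<j$. Each of those has mean at most $e^{-0.3\varsigma_j}$, where $\varsigma_j=\|y_j\|^2/(v_j+\|y_j\|^2)$.

By (14), $\mathbb E\varsigma_j^{-2}\le C$. Since $e^{-y}\le y^{-2}$, it follows that $\mathbb Ee^{-0.3(j-3)_+\varsigma_j}\le Cj^{-2}$. The expected contribution of index $j$ is thus at most $Cv_m^2j^{-2}$. Summing over $j$ completes the proof. ∎

### 3) Proof of Lemma 4

Put $\mathcal I=\sum_mt_m^{-1}$ and $Z=(\sum_m\hat v_m^{-1})^{-1}$. Cauchy–Schwarz gives $Z\le\sum_m(\mathcal It_m)^{-2}\hat v_m$. Hence $\mathbb EZ^2\le C_0\mathcal I^{-2}$.

If $v_{m_*}\le1/\mathcal I$, its term in $\sum_m w_m^2v_m$ is at most $1/\mathcal I$, and we omit it. Otherwise we retain it. In both cases the retained indices satisfy $\sum v_m^{-1}\le2\mathcal I$. All sums below are over these indices.

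The variable $Y=\sum v_m^{-1}(v_m/\hat v_m)^4$ has mean at most $2C_0\mathcal I$. By Jensen's inequality,
$$\sum w_m^2v_m=Z\sum w_m\frac{v_m}{\hat v_m}\le Z\,(ZY)^{1/3}.$$
By Hölder's inequality, the mean of the right side is at most $(\mathbb EZ^2)^{2/3}(\mathbb EY)^{1/3}\le2C_0/\mathcal I$. ∎

## Appendix E: Proof of Theorem 2

Put $S_{\rm eff}=(\sum_{m\ge1}S_m^{-1})^{-1}$ and $S_*=S_0+S_{\rm eff}$. Both are drift spectra. Lemma 2(i) gives
$$\Sigma_*\succeq D(S_*)/12.\tag{16}$$

*1) One frequency.* We claim that, for $k\ge1$,
$$\mathbb E\sum_mw_{m,k}^2S_m(\omega_k)\le C\Gamma S_*(\omega_k).\tag{17}$$
This is immediate for $M=1$, so let $M\ge2$. Write $v_m=S_m(\omega_k)$ and $v_{\rm eff}=S_{\rm eff}(\omega_k)$.

By Lemma 2 and (4), $\hat v_m^{\rm res}$ lies between $(v_0+v_m)/12$ and $4(P+20)^2(v_0+v_m)$ times a chi-squared variable with nine degrees of freedom. That variable has a finite fourth inverse moment, so
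$$\mathbb E\Big(\frac{v_0+v_m}{\hat v_m^{\rm res}}\Big)^4\le C,\qquad\mathbb E(\hat v_m^{\rm res})^2\le C(P+1)^4(v_0+v_m)^2.\tag{18}$$

If $N\le4K$, then $P$ is bounded by an absolute constant. Apply Lemma 4 with the levels $v_0+v_m$. This gives (17), because $(\sum_m(v_0+v_m)^{-1})^{-1}\le v_0+v_{\rm eff}$.

Let $N>4K$. The difference statistic is unaffected by $X\beta+\epsilon_0$. The endpoints of its interval have ratio less than two. By Lemma 2 and (4), the covariance $B_m$ of the selected coefficients of $\epsilon_m$ satisfies
$$\operatorname{tr}B_m/\|B_m\|\ge K/192=100,\qquad cv_m\le\operatorname{tr}B_m\le Cv_m .$$
By Lemma 3 and (18), the minimum of the two statistics satisfies the hypotheses of Lemma 4 with $t_{m_*}=(P+1)^2(v_0+v_{m_*})$. The left side of (17) is therefore at most $C/\mathcal I$, where
$$\mathcal I=\sum_{m\ne m_*}v_m^{-1}+t_{m_*}^{-1}.$$
The definition of $\kappa$ gives $1/\mathcal I\le\kappa v_{\rm eff}$. Moreover, either $\sum_{m\ne m_*}v_m^{-1}\ge1/(2v_{\rm eff})$ or $v_{m_*}\le2v_{\rm eff}$. In both cases $1/\mathcal I\le2(P+1)^2(v_0+v_{\rm eff})$. This proves (17).

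For $k=0$, inequality (17) at $k=2$ and (4) give $\mathbb E\sum_mw_{m,0}^2S_m(\omega_1)\le C\Gamma S_*(\omega_1)$.

*2) All frequencies.* A symmetric Toeplitz matrix commutes with time reversal, and $\psi_k$ has parity $(-1)^k$ under that reversal. The even and odd parts of each Gaussian error are therefore independent.

Let $f$ be an even contrast, and condition on all the odd parts. The matrices $\Omega_m=\sum_{k\text{ even}}w_{m,k}\psi_k\psi_k'$ are then fixed. So $\sum_{m\ge1}f'\Omega_m\epsilon_m$ has conditional mean zero. By Lemma 2(ii), its conditional variance is at most
$$4\sum_{k\ge1}(\psi_k'f)^2\sum_mw_{m,k}^2S_m(\omega_k).$$
Odd contrasts are treated in the same way. Adding the contribution of $\epsilon_0$ and using (17), we obtain for every contrast $f$
$$\operatorname{Var}(f'\bar z)\le C\Gamma f'D(S_*)f.\tag{19}$$
The same conditioning shows that $\mathbb E\bar z=X\beta$, so $\hat\beta$ is unbiased.

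*3) Projection.* Let $f$ be a contrast and $t\in\mathcal T$. The vector $\Pi'f=\Pi'(f+t)$ is a contrast, because $\Pi\mathbf 1=\mathbf 1$. By (19), Lemma 2(iii) and (16),
$$\operatorname{Var}(f'X\hat\beta)\le C\Gamma\,(f+t)'\Sigma_*(f+t).$$
Minimizing over $t$ and using (2) proves the first assertion. For arbitrary $f$, the second part of Lemma 2(ii) gives (19) with an extra factor $\chi$. The second assertion then follows in the same way. ∎

## Appendix F: Proof of Theorem 3

For identical white-noise sensors we have $\kappa\le2$, and least squares is minimax. The supremum is therefore at least one. We may thus assume that the relevant minimum in the theorem exceeds a large absolute constant.

### 1) Two nearly indistinguishable networks

Let $d$ be a centered stationary Gaussian vector. Let $T$ be a centered random vector in the range of $X$, jointly Gaussian with $d$, such that
$$\mathbb E\|d-T\|^2\le10^{-4}.\tag{20}$$
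Put $v=\operatorname{Var}(p_1'T)$. With independent unit white noises $\nu_1,\nu_2$, consider the networks
$$\text{I: }(z_1,z_2)=(x+d+\nu_1,\ x+\nu_2),\qquad\text{II: }(z_1,z_2)=(\tilde x+\nu_1,\ \tilde x-d+\nu_2).$$
Any further sensors have white noise of variance $\tau$. Give the signals $x$ and $\tilde x$ the isotropic Gaussian prior of variance $\tau$ on the range of $X$. In network II, define $x=\tilde x-T$.

As $\tau\to\infty$, the two laws of $(x,d,T)$ approach each other in total variation, and the effect of the further sensors vanishes. Given $(x,d,T)$, the means of $z_1$ and $z_2$ each differ by $d-T$ between the two networks. The corresponding total variation distance is at most $\|d-T\|$. By (20), the two joint laws of $(x,d,T,z)$ are within $0.02$ for large $\tau$.

The two targets differ by $p_1'T$, and $|p_1'T|\ge\sqrt v/2$ with probability greater than $0.6$. In one of the networks, therefore, $\hat\theta$ errs by at least $\sqrt v/4$ with probability at least $0.29$. Its mean squared error is then at least $v/64$ for some $\beta$.

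In both networks the CRB for $p_1'x$ is at most one, because one sensor has unit white noise. It remains to choose $d$ and $T$.

### 2) Drift spectra

Let $g=\min\{\kappa_0-1,(P+1)^2/64\}\ge2$, and put
$$S(\omega)=\min\Big\{g,\ \max\Big\{1,\frac{g\lambda(1/N)}{\lambda(\omega)}\Big\}\Big\}.$$
This is a drift spectrum. Let $d$ have spectrum $S-1$, so that both networks have $\kappa\le1+g\le\kappa_0$.

The spectrum of $d$ vanishes above $\omega_c=\pi\sqrt g/(2N)$, so $d$ extends analytically to real times. Let $T$ be its Taylor polynomial of degree $P$ at the center of the window. The spectral representation gives
$$\mathbb E\|d-T\|^2\le N\,\frac{g\omega_c}\pi\left(\frac{(\omega_cN/2)^{P+1}}{(P+1)!}\right)^2\le\frac{(P+1)^3}{1024}\Big(\frac{e\pi}{32}\Big)^{2P+2}<10^{-4}.$$

For $0<\omega\le1/N$, we have $S(\omega)=g$ and $|\sum_np_1(n)e^{in\omega}|^2\ge\omega^2N^3/64$. Hence $\operatorname{Var}(p_1'd)\ge(g-1)/(192\pi)$. Together with (20), this gives $v\ge cg$ and proves the first assertion.

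### 3) AR(1)+white noise

Let $g=\min\{\kappa_0-2,10^{-4}P\}$. Let $d$ have covariance $gN^{-2}R(\rho)$, and let $T$ be its orthogonal projection onto the range of $X$. For $\rho\ge\frac12$ we have $\kappa\le2+g\le\kappa_0$.

Appendix B gives $q_1(p_k)=\frac14+b_k^2+b_{k+1}^2$ for $k\ge1$. As $\rho\to1$,
$$\mathbb E\|d-T\|^2\to\frac g{N^2}\sum_{k>P}q_1(p_k)\le\frac{3g}{8P},\qquad v\to\frac g{N^2}\,q_1(p_1)\ge\frac g{12}.$$
So (20) holds and $v\ge cg$ for $\rho$ close to one. This proves the second assertion. ∎
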